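# Mismatched Fractional Splines: Near-Optimal Estimation of Fractal Fields From Arbitrary Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fractional spline of degree $2H$ is the minimum mean-square error (MMSE) interpolator of a fractional Brownian field with Hurst exponent $H$. We ask when it stays within a constant factor of the MMSE if the true exponent is $K\ne H$. The samples are noise-free, the dimension is $d\ge2$, and the constant must not depend on the finite set of sampling sites. For point values and $0<H,K<1$, we prove that this happens if and only if $H\le K\le 2H$, provided that $d\ge3$ or $H\ge1/2$. Rough planar fields ($d=2$, $H<1/2$) are an exception. There, the spline is near-optimal for point values whenever $2H^2<K\le2H$, and for all local averages as well whenever $|K-H|<H(1-2H)$. The latter tolerance is sharp within a factor of two. We also show that two distinct exponents in $(0,1)$ admit a common near-optimal linear estimator, for every sampling set and every target measure, if and only if $d=2$ and both are below $1/2$. For two distinct exponents in the same interval $(n,n+1)$ with $n\ge1$, no such estimator exists even for point values. The planar spline estimate rests on a chain-rule inequality for $(-\Delta)^\gamma$ with $1<\gamma<3/2$.**

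***Index Terms*—Fractional Brownian fields, fractional Laplacian, fractional splines, kriging, minimum mean-square error (MMSE) estimation, model mismatch, scattered data.**

## I. Introduction

Blu and Unser [1] proved that the optimal estimator of a uniformly sampled fractional Brownian motion is a fractional spline whose degree is twice the Hurst exponent. The correspondence holds in several dimensions [2]. For scattered sites, it identifies Duchon's splines [3] with Matheron's kriging [4] (see also [5]). This statistical case for splines assumes that the degree is matched to the field exactly, which never happens in practice. One would like to know how much of it survives a mismatch.

The available answers restrict either the mismatch or the sites. Stein's theory of asymptotic efficiency [6] concerns models with the same high-frequency behavior. Kirchner and Bolin [7] showed that, when arbitrary linear observations are allowed, even a bounded loss of efficiency requires equivalent Cameron–Martin norms. This excludes any error in the exponent. Error bounds for a kernel that is too smooth involve the mesh ratio of the sites [8]–[10]. Those for a kernel that is too rough give convergence rates in terms of the fill distance [11], and do not compare the error with the MMSE for the same sites. Shadrin's theorem [12] gives bounds for completely arbitrary knots, but it concerns polynomial splines of one variable.

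Here we compare the mismatched spline with the optimal estimator on arbitrary finite sampling sets in $\mathbb R^d$, $d\ge2$. Table I summarizes the outcome. Underestimating the exponent by up to a factor of two costs only a constant for point values. Overestimating it by any amount can make the error unbounded once the order $\gamma=H+d/2$ reaches $3/2$. Below this order, there is a margin on both sides.

**TABLE I.** True exponents $K\in(0,1)$ for which the spline of degree $2H$, $0<H<1$, is near-optimal on all sampling sets

| Case | Point values | All target measures |
|---|---|---|
| $d\ge3$, or $d=2$ and $H\ge\frac12$ | iff $H\le K\le2H$ | iff $K=H$ |
| $d=2$, $H<\frac12$: sufficient | $2H^2<K\le2H$ | $\lvert K-H\rvert<H(1-2H)$ |
| $d=2$, $H<\frac12$: necessary | $2H-\frac12\le K\le2H$ | $\lvert K-H\rvert\le\min(H,\frac12-H)$ |

The difficulty is that $(-\Delta)^\gamma$ has no maximum principle for $\gamma>1$, while the sites have no regularity. We use only the fact that a function vanishing at the sites still does so after multiplication by a weight, or composition with a map that fixes zero.

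For weights, we follow the method of weighted positivity developed by Maz'ya, Eilertsen [13], and Mayboroda and Maz'ya [14]. For compositions, we prove an inequality of Stroock–Varopoulos type. Such inequalities are classical for $\gamma\le1$ [15], and they fail for differential operators of order above two [16]. We know of no earlier version for $1<\gamma<3/2$.

Section II defines the estimators. Section III establishes the two inequalities, and Section IV gives the estimation theorems. The longer proofs are in the appendices.

## II. Fractional Spline Estimators on Scattered Sites

### A. Notation

Functions are real valued and $d\ge2$. Except in Section IV-D, we take $0<H,K<1$. We set
$$\gamma=H+d/2,\qquad \kappa=K+d/2,\qquad \mathrm L=(-\Delta)^\gamma .$$
A *design* is a finite nonempty set $\Lambda\subset\mathbb R^d$, and $r(y)=\operatorname{dist}(y,\Lambda)$. The constants in $\lesssim$ and $\approx$ may depend on $d$ and on fixed exponents, but never on the design or the quantity being estimated.

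We write
$$\|u\|_s^2=(2\pi)^{-d}\int_{\omega\ne0}|\omega|^{2s}|\hat u(\omega)|^2\,d\omega,$$
with inner product $\langle\cdot,\cdot\rangle_s$. The usual $L_2$-Sobolev space is $W^s$. For $d/2<s<d/2+1$, the homogeneous space $\dot W^s$ is a Hilbert space modulo constants, and its elements satisfy Morrey's inequality
$$|u(x)-u(y)|\lesssim |x-y|^{s-d/2}\|u\|_s. \tag{1}$$
Let $V=\{u\in\dot W^\gamma:u|_\Lambda=0\}$. It contains $C_c^\infty(\mathbb R^d\setminus\Lambda)$ as a dense subspace.

### B. Matched and Mismatched Estimators

The fractional Brownian field $B_K$ is the centered Gaussian field with variogram $|x-y|^{2K}$. A *target* is a compactly supported finite signed measure $\varphi$. We estimate $\langle\varphi,B_K\rangle$ by $\langle\mu,B_K\rangle$, where $\mu$ is supported on $\Lambda$ and has the same total mass as $\varphi$. This is the "stationarizing" condition of [1]. We call $e=\varphi-\mu$ an *admissible error*. Its variance is
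$$\mathcal E\{\langle e,B_K\rangle^2\}=c_{K,d}\,\|e\|_{-\kappa}^2 .$$

Let $e_K$ be the admissible error that minimizes this variance, and put $m_K=\|e_K\|_{-\kappa}$. The resulting estimator is the conditional mean when the field is pinned at a site. By duality,
$$m_K=\sup\{|\langle\varphi,v\rangle|:\ v\in\dot W^\kappa,\ v|_\Lambda=0,\ \|v\|_\kappa\le1\}. \tag{2}$$

The estimator tuned to $H$ applies $\varphi$ to the fractional spline interpolant
$$\mathrm IF(y)=c+\sum_{t\in\Lambda}c_t|y-t|^{2H},\qquad \sum_t c_t=0 .$$
This interpolant minimizes $\|\cdot\|_\gamma$ among the functions that agree with $F$ on $\Lambda$ [3], [4]. Thus $\mathrm I$ is an orthogonal projector for $\langle\cdot,\cdot\rangle_\gamma$, with kernel $V$. For every admissible $e$,
$$\langle e_H,F\rangle=\langle e,F-\mathrm IF\rangle . \tag{3}$$

For $\varphi=\delta_x$, let $G_x\in V$ be the solution of $\mathrm LG_x=e_H$. It is a constant plus a zero-sum combination of the functions $|y-t|^{2H}$, $t\in\Lambda\cup\{x\}$. It satisfies
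$$\langle G_x,v\rangle_\gamma=v(x)\quad(v\in V),\qquad G_x(x)=m_H^2\approx r(x)^{2H}. \tag{4}$$
The upper bound on $m_H$ comes from the nearest-neighbor estimator. The lower bound follows from (2) with a bump of radius $r(x)$.

*Definition 1:* The pair $(H,K)$ is *pointwise robust* if $\|e_H\|_{-\kappa}\lesssim m_K$ for all designs and all targets $\delta_x$. It is *fully robust* if this holds for all designs and all targets.

## III. Positivity Properties of the Fractional Laplacian

### A. Radial Weights

*Lemma 1:* Fix $z_1$ with $0<z_1\le H$ and $z_1<1-H$. For $0\le z<z_1$ and $u\in C_c^\infty(\mathbb R^d\setminus\{0\})$,
$$\langle u,|y|^{2z}u\rangle_\gamma\gtrsim\|u\|_{\gamma-z}^2+(H-z)\,\big\||y|^zu\big\|_\gamma^2, \tag{5}$$
with a constant independent of $z$. Moreover, the bilinear form $\langle u,|y|^{2z}v\rangle_\gamma$ is bounded with respect to the norm $\||y|^z\cdot\|_\gamma$.

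The proof is in Appendix I. We apply the lemma with the origin at a site.

*Proposition 1:* Let $t$ be a site nearest to $x$. If $0\le z\le H$ and $z<1-H$, then
$$\|G_x\|_{\gamma-z}\lesssim r(x)^{H+z}. \tag{6}$$
If in addition $z<H$, then
$$|G_x(y)|\lesssim r(x)^{H+z}|y-t|^{H-z}\qquad\text{for all }y. \tag{7}$$

*Proof:* We may assume $x\notin\Lambda$ and $t=0$. First let $z<\min(H,1-H)$.

By its explicit form, $G_x$ is $O(|y|^{\min(2H,1)})$ at the origin and $O(|y|^{\max(0,2H-1)})$ at infinity, with corresponding bounds on all derivatives. The $\|\cdot\|_\gamma$-norms of the smooth dyadic pieces of $G_x$ and of $|y|^zG_x$ therefore decay geometrically at both ends. Hence the smooth cutoffs $G^R$ of $G_x$ to $\{1/R\le|y|\le R\}$ converge to $G_x$ in both $\|\cdot\|_\gamma$ and $\||y|^z\cdot\|_\gamma$.

Since $|y|^{2z}G^R\in V$, (4) gives, for large $R$,
$$\langle G_x,|y|^{2z}G^R\rangle_\gamma=|x|^{2z}G_x(x)\lesssim r(x)^{2H+2z}.$$
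By the boundedness of the form, $\langle G^R,|y|^{2z}G^R\rangle_\gamma$ tends to this same value. Inequality (5) holds for $G^R$ by mollification. Fatou's lemma now gives (6), together with $\||y|^zG_x\|_\gamma\lesssim r(x)^{H+z}$. Then (7) follows from (1).

The remaining case is $z=H<1/2$. It follows by letting $z\uparrow H$, since the constant in (5) is uniform. ∎

### B. A Chain-Rule Inequality

For $0<\alpha<1$, write
$$\mathcal Dg(t)=\int_{\mathbb R}\frac{g(t)-g(s)}{|t-s|^{1+\alpha}}\,ds .$$

*Proposition 2:* Let $1<\gamma<3/2$ and $\alpha=2\gamma-2$. Let $\Phi(0)=0$, and suppose that $g=\Phi'$ is nonnegative, smooth, and bounded together with its derivatives. Then, for $u\in C_c^\infty(\mathbb R^d)$,
$$\langle u,\Phi(u)\rangle_\gamma\ \ge\ c_{\gamma,d}\int|\nabla u|^{2\gamma}\,(\mathcal Dg)(u)\,dy,\qquad c_{\gamma,d}>0. \tag{8}$$

*Proof:* The function $|\omega|^{2\gamma}$ is a constant multiple of the average of $|\omega\cdot\theta|^{2\gamma}$ over unit vectors $\theta$. The same identity applies to $|\nabla u|^{2\gamma}$. It therefore suffices to prove (8) on a line.

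Put $v=\Phi(u)$ and $\Delta_hu=u(\cdot+h)-u$. Let $k(h)=h^{-3-\alpha}\mathbf 1_{h>\epsilon}$, and define
$$M=\int_0^\infty h^2k(h)\,dh,\qquad E=\int_0^\infty k(h)\int\Delta_hu\,\Delta_hv\,dx\,dh .$$
By Plancherel's identity, $M\int u'v'-E$ tends to a positive multiple of $\langle u,v\rangle_\gamma$ as $\epsilon\to0$. We bound $E$ from above by decomposing it over pairs of levels:
$$E=\iint g(t)J(s,t)\,ds\,dt .$$
Here $J(s,t)$ is the integral of $k(y-x)$ over those $x<y$ for which both $s$ and $t$ lie strictly between $u(x)$ and $u(y)$.

Consider the open set on which $u$ lies strictly between $s$ and $t$. Call one of its components a *crossing* if $u$ equals $s$ at one end and $t$ at the other. Every pair $(x,y)$ counted in $J$ is separated by a crossing. Consequently,
$$J(s,t)\le\sum_{\text{crossings }Q}\Psi(|Q|),\qquad \Psi(\ell)=\int_\ell^\infty(h-\ell)k(h)\,dh .$$
The function $\Psi$ is convex and decreasing, and $2\int_0^\infty\Psi=M$.

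Let $\sigma=|s-t|$. For a level $\tau$ between $s$ and $t$, let $x_\tau$ be the first point of $Q$ at which $u=\tau$. By Sard's theorem and the area formula, $|Q|\ge\int d\tau/|u'(x_\tau)|$. Jensen's inequality and the area formula then give
$$\Psi(|Q|)\le\frac1\sigma\int\Psi\Big(\frac{\sigma}{|u'(x_\tau)|}\Big)d\tau\le\frac1\sigma\int_Q\Psi\Big(\frac\sigma{|u'|}\Big)|u'|\,dx .$$
Let $\Omega_x$ be the set of pairs $(s,t)$ that lie on opposite sides of $u(x)$. Since the crossings are disjoint,
$$E\le\int|u'|\iint_{\Omega_x}g(t)\,\Psi\Big(\frac{|s-t|}{|u'|}\Big)\frac{ds\,dt}{|s-t|}\,dx .$$
If $g(t)$ is replaced by $g(u(x))$, the right side becomes exactly $M\int u'^2g(u)=M\int u'v'$. Hence
$$M\int u'v'-E\ \ge\int|u'|\iint_{\Omega_x}\big(g(u)-g(t)\big)\Psi\Big(\frac{|s-t|}{|u'|}\Big)\frac{ds\,dt}{|s-t|}\,dx .$$

As $\epsilon\to0$, $\Psi(\ell)$ increases to $\ell^{-1-\alpha}/((1+\alpha)(2+\alpha))$. The integral of $|s-t|^{-2-\alpha}$ over the allowed $s$ is $|u-t|^{-1-\alpha}/(1+\alpha)$. Dominated convergence applies because $|g(u)-g(t)|\le C\min(1,|u-t|)$ and $0<\alpha<1$. The right side therefore tends to a positive multiple of $\int|u'|^{2+\alpha}(\mathcal Dg)(u)\,dx$. ∎

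### C. Truncation and Hardy Inequalities in the Plane

We use two published results. The first is due to Bourdaud and Meyer [17]: for $1<s<3/2$, the map $u\mapsto|u|$ is bounded on $W^s(\mathbb R^2)$. By dilation and approximation, this gives
$$\big\||u|\big\|_s\lesssim\|u\|_s,\qquad u\in\dot W^s(\mathbb R^2). \tag{9}$$

The second is Hardy's inequality for an exponent above the dimension [18]. If $q>2$, and $U$ has compact support in $\mathbb R^2\setminus\Lambda$ and a gradient in $L_q$, then
$$\int|U|^qr^{-q}\le C_q\int|\nabla U|^q, \tag{10}$$
with $C_q$ independent of $\Lambda$.

For $1<s<2$ and a disk $B$, put
$$[u]_{s,B}^2=\iint_{B\times B}|\nabla u(x)-\nabla u(y)|^2|x-y|^{-2s}\,dx\,dy .$$
Recall that $[u]_{s,B}+\|u\|_{L_2(B)}$ is an equivalent norm on $W^s(B)$. Also, the sum of $[u]_{s,B}^2$ over disks with bounded overlap is $\lesssim\|u\|_s^2$.

*Lemma 2:* Let $d=2$ and $H<1/2$. Then $\int u^2(1+r)^{-3\gamma}\lesssim\|u\|_\gamma^2$ for all $u\in V$.

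*Proof:* On a disk $B$ of radius 2 centered at a zero of $u$, we claim that
$$\|u\|_{L_2(B)}\lesssim[u]_{\gamma,B}+[\,|u|\,]_{\gamma,B}.$$
Otherwise, the compact embedding of $W^\gamma(B)$ in $C(\bar B)$ would produce a nonzero affine function that vanishes at the center and whose modulus is affine. No such function exists.

Sum the squared inequality over the disks centered at a maximal 1-separated subset of $\Lambda$, and use (9). This gives $\int_{r\le1}u^2\lesssim\|u\|_\gamma^2$. By dilation, $\int_{r\le R}u^2\lesssim R^{2\gamma}\|u\|_\gamma^2$. A dyadic sum over $R$ completes the proof. ∎

## IV. Near-Optimal Estimation With the Wrong Exponent

### A. Point Values

*Theorem 1:* Let $d\ge2$ and $0<H,K<1$.

a) Suppose that $d\ge3$, or that $d=2$ and $H\ge1/2$. Then $(H,K)$ is pointwise robust if and only if $H\le K\le2H$.

b) Suppose that $d=2$ and $H<1/2$. Then $(H,K)$ is pointwise robust if $2H^2<K\le2H$. It is not pointwise robust if $K>2H$ or $K<2H-1/2$.

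*Proof:* If $H\le K\le2H$, apply (6) with $z=K-H$:
$$\|e_H\|_{-\kappa}=\|G_x\|_{\gamma-z}\lesssim r(x)^K\approx m_K .$$
The planar range $2H^2<K<H$ follows from Theorem 2 below.

If $K>2H$, take $\Lambda=\{0,t\}$ with $|t|=1$, and $x=\rho t$ with $0<\rho<1$. The spline gives the site $t$ the weight
$$\lambda=\tfrac12\big(\rho^{2H}+1-(1-\rho)^{2H}\big)\ge\tfrac12\rho^{2H}.$$
Its root-mean-square error under $K$ is at least $\lambda-\rho^K$, while the optimal one is at most $\rho^K$. The ratio diverges as $\rho\to0$.

In the remaining negative cases, $K<H$ and $2\gamma-\kappa>3/2$. They are treated in Appendix III. ∎

Three points are worth noting.

1) The spline with kernel $|y|$, which is kriging with a linear variogram, is near-optimal at points for every $K\in[1/2,1)$. This holds in every dimension $d\ge2$ and on every design.

2) When $\gamma\ge3/2$ and $K<H$, the absolute error can diverge. For each $\epsilon>0$, Appendix III constructs designs in a fixed ball, with separation at least $\eta$, for which the root-mean-square error at a fixed point is $\gtrsim\eta^{-(H-K)+\epsilon}$.

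3) These designs consist of many close pairs of sites that straddle a hyperplane. The spline averages their differences to estimate a normal derivative. For a slightly rougher field, that average is dominated by small-scale fluctuations.

### B. General Targets in the Plane

*Theorem 2:* Let $d=2$, $0<H<1/2$, and $|K-H|<H(1-2H)$. Then $(H,K)$ is fully robust.

The proof, in Appendix II, shows that spline interpolation is bounded in the norm $\|\cdot\|_\kappa$, uniformly over designs. It combines Propositions 1 and 2.

By Theorem 1 and Theorem 3 below, full robustness in this case requires $|K-H|\le\min(H,1/2-H)$. The ratio of the sufficient tolerance to the necessary one is $\max(2H,1-2H)$. It is at least $1/2$, and it tends to 1 at both ends of the interval $0<H<1/2$.

### C. Arbitrary Linear Estimators

One might hope to repair the failures above by abandoning splines. Call $H$ and $K$ *compatible* if there is a constant $C$ such that every design and every target have an admissible error $e$ with
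$$\|e\|_{-\gamma}\le Cm_H\qquad\text{and}\qquad\|e\|_{-\kappa}\le Cm_K. \tag{11}$$
The weights may depend in any way on the design, the target, and the two exponents. Full robustness implies compatibility.

*Theorem 3:* Let $d\ge2$ and $0<H<K<1$. Then $H$ and $K$ are compatible if and only if $d=2$ and $K<1/2$.

*Proof:* Necessity is proved in Appendix III. For sufficiency we truncate by a majorant, a device familiar from spectral synthesis in Sobolev spaces [19].

We may assume that $\varphi$ is not supported on $\Lambda$. After dilating space and multiplying $\varphi$ by a constant, we have $m_H=m_K=1$. Let $e$ be the admissible error that minimizes
$$N^2=\|e\|_{-\gamma}^2+\|e\|_{-\kappa}^2 .$$
Define $u$ by $\hat u=(|\omega|^{-2\gamma}+|\omega|^{-2\kappa})\hat e$. By minimality, $u$ is constant on $\Lambda$, and we take that constant to be zero. Then $\langle\varphi,u\rangle=\langle e,u\rangle=N^2$.

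Split $u=u_0+u_1$, where $\hat u_0=\hat u\,\mathbf 1_{|\omega|>1}$. Then $\|u_0\|_{W^\gamma}+\|u_1\|_\kappa\lesssim N$. Let $Q$ run over the unit lattice squares, and let $\psi_Q\ge\mathbf 1_Q$ be translates of a fixed smooth bump. The function
$$g=\sum_Q\Big(\sup_Q|u_0|\Big)\psi_Q$$
dominates $|u_0|$. Since $\gamma>1$, the local Sobolev embedding gives $\|g\|_{W^2}\lesssim N$.

Now set
$$v=(u_1-g)_+-(-u_1-g)_+ .$$
On $\Lambda$ we have $|u_1|=|u_0|\le g$, so $v$ vanishes there. By (9), $\|v\|_\kappa\lesssim N$. Since $|u_1-v|\le g$, we also have $\|u_1-v\|_{W^\kappa}\lesssim N$, and hence $\|u-v\|_\gamma\lesssim N$. Finally, (2) gives
$$N^2=\langle\varphi,v\rangle+\langle\varphi,u-v\rangle\le\|v\|_\kappa+\|u-v\|_\gamma\lesssim N .$$
Thus $N\lesssim1$, which is (11). ∎

Our impossibility proofs use the following consequence of (11). If $f,g\in C_c^\infty$ agree on $\Lambda$, then $\langle\varphi,f-g\rangle=\langle e,f\rangle-\langle e,g\rangle$. Therefore
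$$|\langle\varphi,f-g\rangle|\le C\big(m_K\|f\|_\kappa+m_H\|g\|_\gamma\big). \tag{12}$$

### D. Higher Order Fields

For exponents in $(n,n+1)$, admissible errors must annihilate the polynomials of degree at most $n$, as in [1], and the design must determine these polynomials. Formulas (2) and (12) remain valid, with $\dot W^\kappa$ now a Hilbert space modulo such polynomials.

*Theorem 4:* Let $d\ge2$, let $n\ge1$ be an integer, and let $n<H<K<n+1$. There is no constant $C$ for which (11) can be achieved for all designs and all point targets.

*Proof:* We use nearly collinear sites, a familiar source of difficulty in Whitney extension problems [20]. Fix a finite set $\Lambda_0\ni0$ that determines the polynomials of degree at most $n$. Let $a\to0$ and $\eta=a^{(H+K)/2}$. Writing only the first two coordinates, add the sites $(ja,0)$ for $1\le j\le n$, and the site $q=((n+1)a,\eta)$. The target point is $x=(0,a)$.

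Suppose that $F$ vanishes on this design and $\|F\|_\kappa\le1$. By Sobolev embedding and the choice of $\Lambda_0$, $F$ is bounded in the Hölder class $C^K$ near the origin. Its $n+1$ zeros on the axis give $|F((n+1)a,0)|\lesssim a^K$. Since $F(q)=0$, the mean value theorem gives $|\partial_2F|\lesssim a^K/\eta$ at some point within $O(a)$ of the origin. It follows from (2) that
$$m_K\lesssim a\big(a^K/\eta+a^{\min(K-1,1)}\big)=o(a).$$
The same embedding, with exponent $H$, gives $m_H\lesssim a$.

Let $f\in C_c^\infty$ be a fixed function that equals $y_2$ near the origin and vanishes on $\Lambda_0$. Let $g$ be a bump of height $\eta$ and radius $a/2$ centered at $q$. Then $f=g$ on the design, $(f-g)(x)=a$, and $\|g\|_\gamma\approx\eta a^{-H}\to0$. Inequality (12) would give $a=o(a)$. ∎

## V. Conclusion

We have studied how far the optimality of fractional splines survives a wrong Hurst exponent, for noise-free samples on arbitrary designs.

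For $d\ge3$ and exponents in $(0,1)$, the answer is complete. The spline is near-optimal at points exactly when $H\le K\le2H$, and no linear method serves two exponents for all targets. The plane behaves differently below the order $\gamma=3/2$, where the truncation and chain-rule inequalities are available.

One part of the picture remains open. For $d=2$ and $H<1/2$, we have not decided pointwise robustness when $K>0$ and $2H-1/2\le K\le2H^2$. This region has area $1/48$ in the unit square. Correspondingly, the tolerance for full robustness is determined only within a factor of two.

## Appendix I. Proof of Lemma 1

Expand $u=|y|^{H-z}\sum_Yv_Y(\log|y|)\,Y(y/|y|)$ in an orthonormal basis of real spherical harmonics, and let $l$ be the degree of $Y$. The Fourier transform of $|y|^\lambda Y$ is [21, Ch. IV]
$$i^{-l}\,2^{\lambda+d}\pi^{d/2}\,\frac{\Gamma((l+d+\lambda)/2)}{\Gamma((l-\lambda)/2)}\,|\omega|^{-d-\lambda}\,Y,\qquad -d<\operatorname{Re}\lambda<0 .$$
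The coefficient is analytic for $\operatorname{Re}\lambda>-d$, and the Mellin transform of $u$ is entire. The formula can thus be used in Mellin inversion on any vertical line in that half-plane. Plancherel's identity in $\log|\omega|$ gives
$$\langle u,|y|^{2z}u\rangle_\gamma=\sum_Y\int\operatorname{Re}N_l^H(z+i\xi)\,|\hat v_Y(\xi)|^2\,\frac{d\xi}{2\pi},$$
where
$$N_l^h(\zeta)=2^{2h+d}\,\frac{\Gamma\big(\frac{l+d+h+\zeta}2\big)\Gamma\big(\frac{l+d+h-\zeta}2\big)}{\Gamma\big(\frac{l-h+\zeta}2\big)\Gamma\big(\frac{l-h-\zeta}2\big)} .$$
In the same representation, $\|u\|_{\gamma-z}^2$ has the symbol $N_l^{H-z}(i\xi)$, and $\||y|^zu\|_\gamma^2$ has the symbol $N_l^H(i\xi)$.

Put $P=(1+l+|\xi|)^{2\gamma}$. Stirling's formula gives $N_l^H(i\xi)\approx P$ and $|N_l^H(z+i\xi)|\lesssim P$. This proves that the bilinear form is bounded. It also gives $N_l^{H-z}(i\xi)\lesssim P$. Moreover, the zero of $1/\Gamma$ at the origin gives
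$$N_0^{H-z}(i\xi)\lesssim(H-z)^2+\xi^2\qquad(|\xi|\le1).$$
It therefore suffices to find $\xi_0\in(0,1]$ such that, uniformly in $z$,
$$\operatorname{Re}N_l^H(z+i\xi)\gtrsim\begin{cases}(H-z)+\xi^2,&l=0,\ |\xi|\le\xi_0,\\ P,&\text{otherwise}.\end{cases} \tag{13}$$

Let $\zeta=z+i\xi$, with $\xi\ge0$ by symmetry. The product formula for the Gamma function gives
$$N_l^H(\zeta)=N_l^H(0)\prod_{k\ge0}\frac{1-\zeta^2/(l+2k-H)^2}{1-\zeta^2/(l+2k+d+H)^2},\qquad N_l^H(0)>0 .$$
We compare this with
$$C_l(\zeta)=\cos\pi\zeta-(-1)^l\cos\pi H=C_l(0)\prod_{k\in\mathbb Z}\Big(1-\frac{\zeta^2}{(l+2k-H)^2}\Big).$$
Every factor has the form $1-\zeta^2/b^2$ with $|b|>z$. Its argument is $-\theta_b$, where
$$\theta_b=\arctan\frac{2z\xi}{b^2+\xi^2-z^2}$$
is nonnegative and decreases with $|b|$. Consequently,
$$0\le-\arg N_l^H(\zeta)\le\sum_{k\ge0}\theta_{l+2k-H}\le-\arg C_l(\zeta)<\frac\pi2. \tag{14}$$
The last inequality holds by continuity from $\xi=0$, because
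$$\operatorname{Re}C_l\ge\cos\pi z\cosh\pi\xi-|\cos\pi H|>0 .$$
In particular,
$$\operatorname{Re}N_l^H\ge|N_l^H|\,\operatorname{Re}C_l/|C_l|. \tag{15}$$

We distinguish three cases.

- *$l\ge1$ and $\xi\le\xi_0$.* Since $z_1<1-H$, the sum in (14) is $O(\xi)$, uniformly in $l$ and $z$. Choose $\xi_0$ so that it is at most $\pi/3$. Then $\operatorname{Re}N_l^H\ge|N_l^H|/2$.

- *$\xi\ge\xi_0$.* Since $z_1<1/2$, we have $\operatorname{Re}C_l\ge\cos(\pi z_1)(\cosh\pi\xi-1)\gtrsim|C_l|$. By (15), $\operatorname{Re}N_l^H\gtrsim|N_l^H|$.

- *$l=0$ and $\xi\le\xi_0$.* The quotient $N_0^H/C_0$ is analytic and has no zeros on the closed rectangle $0\le z\le z_1$, $0\le\xi\le\xi_0$. By (15), $\operatorname{Re}N_0^H\gtrsim\operatorname{Re}C_0\gtrsim(H-z)+\xi^2$.

In the first two cases $N_l^H$ has no zeros for $0\le z\le z_1$, so Stirling's formula gives $|N_l^H|\approx P$. This proves (13). ∎

## Appendix II. Proof of Theorem 2

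Here $\gamma=1+H$. Let $\mathcal S_0$ be the class of functions whose Fourier transforms lie in $C_c^\infty(\mathbb R^2\setminus\{0\})$. The main task is to prove, for each $0<z<H(1-2H)$, that
$$\|\mathrm IF\|_{\gamma+z}\lesssim\|F\|_{L_2}\qquad\text{if }F\in\mathcal S_0,\ \operatorname{supp}\hat F\subset\{\tfrac12\le|\omega|\le2\}. \tag{16}$$
Given such a $z$, choose $z_0\in(0,H)$ and $p\in(1+2H,2)$ with
$$2z=(2-p)(H+z_0). \tag{17}$$

*a) Step 1—Localization:* Put $u=F-\mathrm IF\in V$, $f=\mathrm LF$, and $\mu=\mathrm{LI}F$. The measure $\mu$ is supported on $\Lambda$. We have $\mathrm Lu=f-\mu$ and $\|u\|_\gamma+\|f\|_{L_2}\lesssim\|F\|_{L_2}$.

Let $\{t_i\}$ be a maximal 1-separated subset of $\Lambda$. Take translates $\psi_i,\chi_i$ of fixed smooth cutoffs. The function $\psi_i$ equals 1 on $B(t_i,2)$ and is supported in $B(t_i,3)$. The function $\chi_i$ equals 1 on $B(t_i,4)$ and is supported in $B(t_i,5)$. Set
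$$w_i=\psi_iu,\qquad \rho_i(y)=1+|y-t_i|,$$
$$A_i=\|\psi_if\|_{L_2}+\|\chi_iu\|_{W^\gamma}+\int|u|\,\rho_i^{-2-2\gamma}.$$
By the Cauchy–Schwarz inequality, the square of the last term is $\lesssim\int u^2\rho_i^{-2-3\gamma}$. Also, $\sum_i\rho_i^{-2-3\gamma}\lesssim(1+r)^{-3\gamma}$. Bounded overlap and Lemma 2 therefore give
$$\sum_iA_i^2\lesssim\|F\|_{L_2}^2. \tag{18}$$

We have $\mathrm Lw_i=T_i-\psi_i\mu$, where
$$T_i=\psi_if+[\mathrm L,\psi_i](\chi_iu)-\psi_i\mathrm L\big((1-\chi_i)u\big).$$
The commutator maps $W^\gamma$ to $W^{1-\gamma}=W^{-H}$, because
$$\big||\omega|^{2\gamma}-|\omega'|^{2\gamma}\big|\lesssim|\omega-\omega'|\,(|\omega|+|\omega'|)^{2\gamma-1}.$$
Off the diagonal, $\mathrm L$ has the kernel $c|x-y|^{-2-2\gamma}$. It follows that $\|T_i\|_{W^{-H}}\lesssim A_i$. Outside $B(t_i,4)$, we have $T_i=\mathrm Lw_i$, so $|T_i|\lesssim A_i\rho_i^{-2-2\gamma}$ there. By density, every $v\in V$ then satisfies
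$$|\langle w_i,v\rangle_\gamma|\lesssim A_i\Big(\|\chi_iv\|_{W^H}+\int|v|\,\rho_i^{-2-2\gamma}\Big). \tag{19}$$

*b) Step 2—Decay at the sites:* For $x\in B(t_i,3)$, take $v=G_x$ in (19). The left side is $|w_i(x)|$. A site nearest to $x$ lies within distance 6 of $t_i$. Thus (6) and (7), with exponent $z_0$, bound both $\|\chi_iG_x\|_{W^{\gamma-z_0}}$ and the integral in (19) by a multiple of $r(x)^{H+z_0}$. Since $H<\gamma-z_0$, we obtain
$$|w_i(x)|\lesssim A_i\,r(x)^{H+z_0}. \tag{20}$$

*c) Step 3—A nonlinear test function:* Put $\alpha=2H$ and $\beta=p-2\in(\alpha-1,0)$. The Fourier transform of a power gives
$$\mathcal D|t|^\beta=c|t|^{\beta-\alpha}=c|t|^{p-2\gamma},\qquad c>0 .$$
Let $g_\epsilon$ be the convolution of $|t|^\beta$ with a nonnegative mollifier, and let $\Phi_\epsilon(t)=\int_0^tg_\epsilon$. Then $\mathcal Dg_\epsilon\ge0$, and $\mathcal Dg_\epsilon(t)\to c|t|^{p-2\gamma}$ for $t\ne0$. Uniformly in $\epsilon$,
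$$|\Phi_\epsilon(t)-\Phi_\epsilon(s)|\lesssim|t-s|^{p-1}.$$

Since $\gamma>1$, the function $v=\Phi_\epsilon(w_i)$ belongs to $W^\gamma$. It vanishes on $\Lambda$ and outside $B(t_i,3)$. Hölder's inequality gives $\|v\|_{L_2}\lesssim A_i^{p-1}$ and
$$\|v(\cdot+h)-v\|_{L_2}\lesssim\big(\min(|h|,1)\,A_i\big)^{p-1}.$$
As $p-1>H$, it follows that $\|v\|_{W^H}\lesssim A_i^{p-1}$. By (19),
$$\langle w_i,\Phi_\epsilon(w_i)\rangle_\gamma\lesssim A_i^p .$$

Inequality (8) with $\Phi=\Phi_\epsilon$ extends to $w_i$ by mollification. Indeed, the compositions are bounded in $W^\gamma$ and converge weakly, and Fatou's lemma applies on the right. Letting $\epsilon\to0$ and using Fatou's lemma again, we find
$$\int_{w_i\ne0}|\nabla w_i|^{2\gamma}|w_i|^{p-2\gamma}\lesssim A_i^p .$$
Apply (10) with $q=2\gamma$ to $U=(|w_i|^{p/q}-\lambda)_+$, and let $\lambda\downarrow0$. This gives
$$\int|w_i|^p\,r^{-2\gamma}\lesssim A_i^p .$$

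Write $w_i^2=|w_i|^p|w_i|^{2-p}$, and use (20) and (17). We get $\int w_i^2\,r^{-2\gamma-2z}\lesssim A_i^2$. The disks $B(t_i,2)$ cover $\{r\le1\}$, so (18) yields
$$\int_{r\le1}u^2\,r^{-2\gamma-2z}\lesssim\|F\|_{L_2}^2. \tag{21}$$

*d) Step 4—Regularity of the spline:* Let $\phi_\tau=\tau^{-2}\phi(\cdot/\tau)$, where $\phi$ is a radial mollifier supported in the unit disk. By Plancherel's identity,
$$\|\mathrm IF\|_{\gamma+z}^2=\|\mu\|_{z-\gamma}^2=c\int_0^\infty\tau^{2\gamma-2z}\|\phi_\tau*\mu\|_{L_2}^2\frac{d\tau}\tau .$$
The part with $\tau\ge1$ is $\lesssim\|\mu\|_{-\gamma}^2\le\|F\|_\gamma^2$.

For $\tau\le1$, the function $\phi_\tau*\mu$ is supported in $\{r\le\tau\}$, where it equals $\phi_\tau*f-(\mathrm L\phi_\tau)*u$. The first term contributes $\lesssim\|f\|_{L_2}^2$. For the second, we use
$$|\mathrm L\phi_\tau(y)|\lesssim\tau^{-2-2\gamma}(1+|y|/\tau)^{-2-2\gamma}$$
and the Cauchy–Schwarz inequality, as in Step 1. This gives
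$$\int_{r\le\tau}|(\mathrm L\phi_\tau)*u|^2\lesssim\tau^{-4\gamma}\int u^2(1+r/\tau)^{-3\gamma}.$$
Since $2z<\gamma$,
$$\int_0^1\tau^{-2\gamma-2z}(1+r/\tau)^{-3\gamma}\frac{d\tau}\tau\lesssim\begin{cases}r^{-2\gamma-2z},&r\le1,\\ r^{-3\gamma},&r>1.\end{cases}$$
Now (21) and Lemma 2 prove (16).

*e) Step 5—Summation over scales:* Let $P_j$ be the Littlewood–Paley projections, and let $F\in\mathcal S_0$. Estimate (16) holds for all designs, so it can be dilated. Together with the fact that $\mathrm I$ is a contraction in $\|\cdot\|_\gamma$, it gives
$$\|P_j\mathrm IP_kF\|_\gamma\lesssim\min\big(1,2^{-(j-k)z}\big)\|P_kF\|_\gamma .$$
For $0<z'<z$, the sequence $2^{mz'}\min(1,2^{-mz})$ is summable over $m\in\mathbb Z$. Young's inequality then gives $\|\mathrm IF\|_{\gamma+z'}\lesssim\|F\|_{\gamma+z'}$. Since $\mathrm I$ is self-adjoint for $\langle\cdot,\cdot\rangle_\gamma$, the same bound holds with $-z'$ in place of $z'$.

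Thus $\|\mathrm IF\|_\kappa\lesssim\|F\|_\kappa$ throughout the stated range. By (3) with $e=e_K$,
$$|\langle e_H,F\rangle|\le m_K\|F-\mathrm IF\|_\kappa\lesssim m_K\|F\|_\kappa .$$
Taking the supremum over $F\in\mathcal S_0$ gives $\|e_H\|_{-\kappa}\lesssim m_K$. ∎

## Appendix III. Necessity in Theorems 1 and 3

*a) Step 1—Double layers:* For $0<\eta\le a\le1$, let
$$\Lambda=\{(aj,\pm\eta):j\in\mathbb Z^{d-1},\ |aj|\le1\},\qquad \nu_s^2=a^{d-1}\eta^{2s-d-2}.$$
Data of size $O(\eta)$ on $\Lambda$ can be interpolated by a sum $g$ of $O(a^{1-d})$ disjoint bumps of radius $\eta/2$. This function is supported in $\{|y_d|\le2\eta\}$ and satisfies
$$\|g\|_s\lesssim1/\nu_s\qquad(s\ge0). \tag{22}$$
The bound is immediate for integer $s$, and follows for other $s$ by Hölder's inequality.

Fix a smooth $\chi\ge0$ with integral 1, supported in the unit ball of $\mathbb R^{d-1}$. With $D_\eta=(\delta_\eta-\delta_{-\eta})/(2\eta)$, define
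$$\varphi_\eta=\chi\otimes D_\eta,\qquad \psi=a^{d-1}\sum_j\chi(aj)\,\delta_{aj}\otimes D_\eta .$$
Both measures have mass zero, and $\psi$ is supported on $\Lambda$. For $d/2<s<d/2+1$, we claim that
$$\|\varphi_\eta\|_{-s}^2\lesssim1+\int_1^{1/\eta}t^{2-2s}dt,\qquad\|\psi-\varphi_\eta\|_{-s}\lesssim\nu_s. \tag{23}$$

The first bound follows from $|\hat D_\eta(t)|\le\min(|t|,1/\eta)$, by treating $|t|\le1$ and $|t|>1$ separately. For the second, put
$$w(\omega')=\int_{\mathbb R}\min(t^2,\eta^{-2})\,(|\omega'|^2+t^2)^{-s}dt .$$
By homogeneity, $\int w=C\eta^{2s-d-2}$ with $C<\infty$. Poisson summation gives
$$\|\psi-\varphi_\eta\|_{-s}^2\lesssim\int|Z|^2w,\qquad Z(\omega')=\sum_{k\ne0}\hat\chi(\omega'-2\pi k/a).$$
Partition $\mathbb R^{d-1}$ into cubes centered at the points $2\pi k/a$. On the central cube, $|Z|^2\lesssim a^{d-1}$ by the rapid decay of $\hat\chi$. On any other cube $Q$, we have $\int_Q|Z|^2\lesssim1$ and $\sup_Qw\lesssim a^{d-1}\int_Qw$. Summation proves (23).

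For $3/2<s<d/2+1$, we can choose $a$ so that $\nu_s=1$. Then $\eta\le a\to0$ as $\eta\to0$, and $\nu_\sigma=\eta^{\sigma-s}$ for every $\sigma$.

*b) Step 2—Completion of Theorem 1:* Let $z=H-K>0$, with $\gamma+z>3/2$. Choose
$$\max(\gamma,3/2)<s<\min(\gamma+z,\ d/2+1),$$
and take $\nu_s=1$. By (23), $\|\psi\|_{-s}\lesssim1$.

Let $x=(0,\dots,0,1)$ and $\varphi=\delta_x-\delta_{-x}$. The function
$$F=\mathrm L^{-1}\varphi=c\big(|y+x|^{2H}-|y-x|^{2H}\big)$$
vanishes on $\{y_d=0\}$. It is smooth near this hyperplane, and its normal derivative there is nonzero and has constant sign. Put $S=\mathrm IF$. For small $\eta$,
$$1\lesssim|\langle\psi,F\rangle|=|\langle\psi,S\rangle|\lesssim\|S\|_s .$$
On the other hand, $\|S\|_\gamma\lesssim\eta^{s-\gamma}$ by (22) and the minimality of the spline. With $\theta=(s-\gamma)/z$, Hölder's inequality gives $\|S\|_s\le\|S\|_\gamma^{1-\theta}\|S\|_{\gamma+z}^\theta$. Hence
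$$\|S\|_{\gamma+z}\gtrsim\eta^{-(\gamma+z-s)} .$$

The spline error for the target $\varphi$ is $\varphi-\mathrm LS$, and $\|\mathrm LS\|_{-\kappa}=\|S\|_{\gamma+z}$. By linearity and symmetry, the error for the target $\delta_x$ also has $\|\cdot\|_{-\kappa}$-norm $\gtrsim\eta^{-(\gamma+z-s)}$. Its optimal error remains bounded, so $(H,K)$ is not pointwise robust. When $\gamma\ge3/2$, taking $s$ close to $\gamma$ gives the rate stated in Section IV-A.

*c) Step 3—Theorem 3 for $\kappa>3/2$:* Now $H<K$. Choose $\max(\gamma,3/2)<s'<s<\kappa$, and take $\nu_s=1$. Use the target $\varphi=\varphi_{3\eta}$.

Fix $f\in C_c^\infty$ equal to $y_d$ on $B(0,2)$, and let $g$ be its bump interpolant from Step 1. For small $\eta$, we have $\langle\varphi,f-g\rangle=1$. By dominated convergence in the Fourier domain and by (23),
$$m_K\le\|\varphi_{3\eta}-\varphi_\eta\|_{-\kappa}+\|\varphi_\eta-\psi\|_{-\kappa}\to0 .$$
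Also, (23) gives $m_H\le\|\varphi_{3\eta}\|_{-\gamma}\lesssim\eta^{\gamma-s'}$. By (22), $m_H\|g\|_\gamma\lesssim\eta^{s-s'}\to0$. This contradicts (12).

*d) Step 4—Theorem 3 for $\kappa=3/2$:* The only case left is $d=2$ and $K=1/2$. Take $R\ge3$, an integer $n\ge1$, and $a=\eta=2^{-n}/R$. Use the target $\varphi=\varphi_{R\eta}$.

Let $\vartheta\in C_c^\infty(\mathbb R)$ equal 1 on $[-1,1]$, and set
$$f(y)=\vartheta(y_1)\,\frac1n\sum_{k=1}^ny_2\,\vartheta(2^ky_2).$$
The summands have equal norms in $\dot W^{3/2}(\mathbb R)$, and their inner products decay geometrically in the difference of the indices. Their $L_2$-norms are summable. Hence $\|f\|_{3/2}\lesssim n^{-1/2}$.

We have $f=y_2$ on $\Lambda$ and on the support of $\varphi$. Its bump interpolant $g$ therefore satisfies $\langle\varphi,f-g\rangle=1$. By scaling,
$$\|\varphi_{R\eta}-\varphi_\eta\|_{-3/2}^2\lesssim\int\Big|\frac{\sin Rt}R-\sin t\Big|^2\frac{dt}{|t|^3}<\infty .$$
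Since $\nu_{3/2}=1$, (23) gives $m_K\le C_R$, with $C_R$ independent of $n$. By (22) and (23),
$$m_H\|g\|_\gamma\lesssim(R\eta)^{\gamma-3/2}\eta^{3/2-\gamma}=R^{\gamma-3/2}.$$
Inequality (12) would thus give
$$1\lesssim C_R\,n^{-1/2}+R^{\g-3/2}\Big|_{\g=\gamma}.$$
This is impossible when first $R$ and then $n$ are taken large. ∎
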